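# The Price of Positive Definiteness in Sparse Estimation of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimated Gaussian graphical model is a precision matrix that is both sparse and positive definite. When the truth has many weak edges, one would like such an estimate to attain the ideal risk of thresholding. In squared Frobenius norm this risk is $ps\log p/n$ if every row has essential sparsity $s$. It is known to be attainable when the total essential sparsity is $o(n/\log p)$. We show that it is not attainable in general, and we determine what is lost. Suppose that $p\ge n$, that $s$ grows like a power of $p$, and that the condition number is bounded by a large enough constant. Then the minimax risk among positive semidefinite estimators with on average $k$ non-zero entries per row has order
$$p\,\min\Big\{1,\ \frac pk\cdot\frac{s\log p}{n}\Big\}.$$
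Either constraint alone costs nothing, but a positive semidefinite estimator with the ideal risk must use a constant fraction of all possible edges. The rate is attained by nodewise regression followed by randomized thresholding. The same rate holds for sparse covariance matrices. We also give bounds for the Kullback Leibler divergence.

## 1. Introduction

An estimator of a large precision matrix is usually asked to do three things. It should be accurate. It should be sparse, so that it defines a conditional independence graph. It should be positive definite, so that it defines a distribution. The GLasso (Friedman et al., 2008; Rothman et al., 2008), its SCAD version (Lam and Fan, 2009) and estimators based on directed graphs (Rütimann and Bühlmann, 2009) aim at all three. So do the covariance estimators of Rothman (2012) and Xue et al. (2012).

Zhou, Rütimann, Xu and Bühlmann (2011) studied this goal for models with many weak edges. They measure complexity by the *essential sparsity* $S_{0,n}$, in which an edge below the noise level counts only in proportion to its squared weight. Their Gelato estimator is positive definite, has $O(S_{0,n})$ edges, and for $p\ge n$ has squared Frobenius error $O_P(S_{0,n}\log p/n)$. This is the ideal risk of thresholding in the sense of Donoho and Johnstone (1994).

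Their theorem assumes a degree bound and $S_{0,n}=o(n/\log p)$. For $p\ge n$, the latter means that almost no variable has a strong edge. The nodewise regressions only need each *row* to have essential sparsity small compared with $n/\log p$. It is therefore natural to expect that Gelato, or some other method, gives the same guarantee under this rowwise condition.

In this paper we show that no method does. We make the following contributions.

(i) We find the minimax risk of positive semidefinite estimators with a given number of edges, up to constant factors. It is the ideal risk divided by the edge density, capped at the risk of a trivial estimator.

(ii) We give a procedure that attains this risk. It keeps the strong edges and adds a *random* sample of weak edges with inflated weights.

(iii) We solve the underlying problem of approximating a matrix by a sparse positive semidefinite one. The worst-case error is governed by the $\ell_1$ norm of the weak entries in a row, instead of their $\ell_2$ norm. For rows in $\ell_r$ balls, positive definiteness costs nothing if $r\le1$ and a polynomial factor if $1<r<2$.

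(iv) We show that a polynomial loss persists for polylogarithmic essential sparsity and for condition numbers arbitrarily close to one.

The main new step is the lower bound. We construct a well-conditioned matrix whose strong edges form an indefinite matrix with many negative eigenvalues. The negative eigenspace is spread so evenly that no small sparse correction can remove it. Related work and the origin of our tools are discussed in Section 3.1.

**Notation.** All matrices denoted $A,B,W,Y,Z,\Delta$ are real and symmetric. We write $W_i$ for the $i$th row, $\|W\|_2$ and $\|W\|_F$ for the operator and Frobenius norms, $|W|$ for the determinant, and $\|\cdot\|_0$ for the number of non-zero entries. Let $\langle A,B\rangle=\mathrm{tr}(AB)$. For a symmetric set $F$ of positions, $W_F$ agrees with $W$ on $F$ and vanishes elsewhere. The Kullback Leibler divergence from $\mathcal N(0,W^{-1})$ to $\mathcal N(0,B^{-1})$ is $\mathrm{KL}(W,B)$, with the value $\infty$ if $B$ is singular. Positive constants $c,C,\dots$, including those implied by $\asymp$, depend only on the parameters $\sigma$ and $\kappa$ introduced below. We always assume that $p$ exceeds such a constant.

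## 2. The model and the method

We observe $X^{(1)},\dots,X^{(n)}$ i.i.d. from $\mathcal N_p(0,\Sigma_0)$. Put
$$\Theta_0=\Sigma_0^{-1},\qquad \hat S_n=\frac1n\sum_{r=1}^nX^{(r)}(X^{(r)})^T,\qquad \lambda=\sqrt{2\log (p)/n}.$$
For $s\ge1$ and $\kappa>1$, the parameter space is
$$\mathcal F(s,\kappa)=\Big\{W:\ I\preceq W\preceq\kappa I,\quad \max_i\sum_{j\ne i}\min(w_{ij}^2,\lambda^2)\le s\lambda^2\Big\}.$$
Up to constant factors, $s$ bounds the rowwise essential sparsity of Zhou et al. (2011). The number of non-zero entries is not restricted.

The estimators of interest take values in
$$\mathcal P_k=\{B:\ B\succeq0,\ \|B\|_0\le kp\}.$$
Only the average degree is constrained, and the graph may depend on the data in any way. Allowing randomized estimators, we define
$$\mathcal R_k=\inf_{\hat\Theta\in\mathcal P_k}\ \sup_{\Theta_0\in\mathcal F(s,\kappa)}\mathbb E\|\hat\Theta-\Theta_0\|_F^2 .$$

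### 2.1 The estimation procedure

The procedure uses $\kappa$ and $k$, but not $s$. The absolute constants $C_1$ and $C_2$ are fixed in Appendices C and B.

**Nodewise regressions.** We use the regression approach of Meinshausen and Bühlmann (2006) in the parametrization of Liu and Luo (2015). With $\lambda_n=2C_2\kappa\lambda$, let
$$\hat w^i\in\arg\min_{\|w\|_2\le\kappa}\Big\{\tfrac12w^T\hat S_nw-w_i+\lambda_n\|w\|_1\Big\},\qquad i=1,\dots,p.$$
These vectors are combined by the convex program
$$\tilde\Theta\in\arg\min_{I\preceq W\preceq\kappa I}\ \max_i\|W_i-\hat w^i\|_2 .$$

**Thresholding.** Let $\hat A$ retain the entries of $\tilde\Theta$ that exceed $\lambda$ in absolute value. The matrix $\tilde\Theta$ is positive definite but may be dense. The matrix $\hat A$ is sparse but may be indefinite.

**Random rounding of the weak edges.** This step applies to any decomposition $W=A+\Delta$. Put $t=\max_i\|\Delta_i\|_1$ and $h=8t/k$. If $\|A\|_0>kp/2$ or $C_1t/\sqrt k>1/2$, return $I$.

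Otherwise form a symmetric matrix $\Delta^*$, independently for $i\le j$. If $|\Delta_{ij}|\ge h$, set $\Delta^*_{ij}=\Delta_{ij}$. If not, set
$$\Delta^*_{ij}=\begin{cases}h\,\mathrm{sign}(\Delta_{ij})&\text{with probability }|\Delta_{ij}|/h,\\0&\text{otherwise.}\end{cases}$$
Redraw until
$$\|\Delta^*\|_0\le kp/2\qquad\text{and}\qquad\|\Delta^*-\Delta\|_2\le C_1t/\sqrt k,\tag{1}$$
and return $A+\Delta^*$. We will see that at most two draws are needed on average.

The final estimator $\hat\Theta_k$ is the output of this step for $W=\tilde\Theta$ and $A=\hat A$.

## 3. Theoretical results

Fix $\sigma\in(0,1/2)$. We make the following assumptions.

**(A0)** $p\ge n$ and $p^\sigma\le s\le p^{1-\sigma}$.

**(A1)** $s\lambda^2\le c_0$ for a small enough constant $c_0$.

**(A2)** $\kappa\ge\kappa_0$, where the constant $\kappa_0=O(\sigma^{-2})$ is defined in Appendix D.1.

**Theorem 1.** *Assume (A0), (A1) and (A2). There is a constant $C_0$ such that the following hold for $C_0s\le k\le p$.*

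*(a) We have*
$$\mathcal R_k\asymp p\,\min\Big\{1,\ \frac pk\cdot\frac{s\log p}{n}\Big\},\tag{2}$$
*and $\hat\Theta_k$ attains this rate.*

*(b) If estimators must be symmetric with at most $kp$ non-zero entries, but may be indefinite, the minimax risk has order $ps\log p/n$.*

*(c) Both rates also hold for estimating $\Sigma_0\in\mathcal F(s,\kappa)$, with the constraints placed on the estimate of $\Sigma_0$.*

The theorem can be interpreted as follows. By (b), sparsity alone is free. By (a) with $k=p$, positive definiteness alone is free. Under both constraints the ideal risk requires $k\asymp p$.

Moreover, the constant estimator $I$ has risk of order $p$. To improve on its order one needs
$$k\gg ps\log p/n .$$
In particular, every positive semidefinite estimator with $O(ps)$ edges is inconsistent, even for the error per variable. For example, take $p=n^2$ and $s=\sqrt n$. Thresholding keeps $O(\sqrt n)$ edges per node and has risk $O(n^{-1/2}\log n)$ per variable. Every graphical model estimator with $n^{3/2}$ edges per node has worst-case risk per variable bounded away from zero.

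The obstruction is deterministic, and it remains if $\Theta_0$ is known.

**Theorem 2.** *(a) Let $I\preceq W\preceq\kappa I$ and $k\ge\log p$. Suppose that $W=A+\Delta$ with $\|A\|_0\le kp/2$, and put $t=\max_i\|\Delta_i\|_1$. Random rounding returns a matrix $B\in\mathcal P_k$ with spectrum in $[1/2,2\kappa]$ and*
$$p^{-1}\|B-W\|_F^2\le\|B-W\|_2^2\le C\min\{1,\ t^2/k\}.$$

*(b) There is a constant $c_1$ with the following property. For $p^{\sigma-1}\le\varepsilon\le c_1$ there is a matrix $W=A+\Delta$ with*
$$I\preceq W\preceq\kappa_0I,\qquad\|A\|_2\le\kappa_0,\qquad\max_i\|A_i\|_0\le p^\sigma/2,\qquad\max_i\|\Delta_i\|_2^2\le\varepsilon,$$
*such that for all $1\le k\le c_1p$ and all $B\in\mathcal P_k$,*
$$\|B-W\|_F^2\ge cp\min\{1,\ \varepsilon p/k\},\qquad \mathrm{KL}(W,B)\ge cp\min\{1,\ \sqrt{\varepsilon p}/k\}.\tag{3}$$

In (b) we have $t^2\le\varepsilon p$ by the Cauchy–Schwarz inequality, so the two Frobenius bounds match for $k\ge p^\sigma$.

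**Corollary 3.** *Assume the conditions of Theorem 1. Among estimators in $\mathcal P_k$ with spectrum in $[1/2,2\kappa]$, the minimax risks for the losses $\mathrm{KL}(\Theta_0,\hat\Theta)$ and $\|\hat\Theta^{-1}-\Sigma_0\|_F^2$ have the order (2). Among all estimators in $\mathcal P_k$, the minimax Kullback Leibler risk is at least $cp\min\{1,\sqrt{ps}\,\lambda/k\}$.*

**Remark 4.** A Gaussian directed acyclic model with at most $d$ parents per node has its precision matrix in $\mathcal P_{(d+1)^2}$. The lower bounds therefore cover sparse Cholesky estimators under every ordering. Also, rescaling to unit variances preserves $\mathcal P_k$ and changes the other bounds in Theorem 2(b) only by constant factors. Knowing the variances does not help.

Next, let $\mathcal L_r(\rho)$ consist of the matrices $I\preceq W\preceq\kappa I$ with $\max_i\|W_i\|_r\le\rho$, where $0<r<2$. Hard thresholding to $k$ entries per row gives squared error $O(\rho^2k^{1-2/r})$ per row. Define the corresponding error under the semidefinite constraint,
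$$e_k=\sup_{W\in\mathcal L_r(\rho)}\ \inf_{B\in\mathcal P_k}\ p^{-1}\|B-W\|_F^2 .$$

**Corollary 5.** *Assume (A2) and $\log p\le k\le c_1p$, and let constants depend on $r$ too. If $r\le1$, then $e_k\le C\rho^2k^{1-2/r}$. If $1\le r<2$ and $p^\sigma\le\rho\le\sqrt{c_1}\,p^{1/r-1/2}$, then*
$$e_k\asymp\min\big\{1,\ (p/k)^{2-2/r}\cdot\rho^2k^{1-2/r}\big\}.$$

Finally, a polynomial loss requires neither a large $s$ nor a large $\kappa$.

**Theorem 6.** *Fix any $\kappa>1$, put $a=80(\kappa+1)^2/(\kappa-1)^2$, and let $\sigma<1/a$. Let $p\to\infty$ through powers of two, with $n\ge p^\sigma$, $s\ge2\lceil\log^2p\rceil$ and $1\le k\le p/n^a$. Then $\mathcal R_k\ge p^{1-o(1)}$.*

For $s\asymp\log^2p$, the ideal risk here is only $O(p\log^3(p)/n)$. Remark 9 shows that the $o(1)$ cannot be removed.

### 3.1 Discussions and connections to previous work

In Zhou et al. (2011), the condition $S_{0,n}\lambda^2\to0$ makes the discarded part of $\Theta_0$ small in Frobenius norm. The retained part is then automatically positive definite. In our construction the retained part has about $ps\lambda^2$ eigenvalues equal to $-1$. This is the largest order that the size of the discarded part allows.

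The theory of Bickel and Levina (2008), Cai and Zhou (2012) and Cai et al. (2016) concerns rows in $\ell_r$ balls with $r<1$, under conditions that give operator norm consistency. Positive definiteness then holds with high probability. Corollary 5 shows that the conflict appears just beyond this range of $r$.

It is known that particular thresholding rules damage positive definiteness. Guillot and Rajaratnam (2012) study when setting entries to zero preserves it. Damase and Pascoe (2026) bound the distortion caused by entrywise thresholding functions that preserve it. Kumar et al. (2026) use an expander to show that thresholding can change a leading eigenvector. Theorem 2(b) instead allows an arbitrary support and arbitrary values. In the other direction, Echave-Sustaeta Rodríguez et al. (2026) obtain sparse models by spectral sparsification under total positivity, which we do not assume.

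Several of our tools come from elsewhere:

- Random rounding of matrix entries is due to Achlioptas and McSherry (2007) and Arora et al. (2006).
- The replacement of an $\ell_2$ tail by an $\ell_1$ tail divided by $\sqrt k$ parallels the theory of Cohen et al. (2009) for compressed sensing.
- The kernel projection of an expander Laplacian has vanishing entries but norm one. This fact underlies the counterexamples of Higson et al. (2002).
- Conjugating a path Laplacian by a sequence of local changes of basis is the clock construction of Kitaev et al. (2002).
- Nearly unbiased bases built from character sums appear in Klappenecker et al. (2005).

Appendices B and E.1 are standard Lasso and Fano arguments, included for completeness.

### 3.2 An outline for Theorem 1

**Regression and rounding.** The weak part of $\tilde\Theta$ has rows of squared length $O(s\lambda^2)$, so $t^2=O(ps\lambda^2)$. Rounding errors are independent and centered. Their operator norm is therefore $O(t/\sqrt k)$, and positive definiteness survives when this is small.

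**A certificate.** Suppose that $Y\succeq0$ and $\langle A,Y\rangle\le-cp$. Then every $B\succeq0$ satisfies $\langle B-A,Y\rangle\ge cp$. If $A$ and $B$ are supported on $F$, it follows that $\|B-A\|_F\ge cp/\|Y_F\|_F$. We therefore want $Y$ to have little mass on *every* sparse set of positions.

**Construction.** Take $N$ copies of a shifted expander Laplacian with one negative eigenvalue. The natural certificate is concentrated within the copies. To spread it out, we mix the copies by a different orthogonal basis at each vertex. Almost all pairs of bases should be nearly unbiased. Adjacent bases, however, must be related by a sparse matrix, or $A$ would become dense. We reconcile these demands by subdividing the edges and changing one tensor factor of the basis at each step.

## 4. Conclusions

With many weak edges, selecting the important edges and fitting a distribution are different tasks. The first needs $O(s)$ edges per node. Doing the second at the same accuracy can require a constant fraction of the complete graph, and (2) gives the tradeoff in between.

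Two questions are not settled here. The first is the exact rate when $s$ is subpolynomial or $\kappa$ is close to one. The second is the exact Kullback Leibler rate when estimators may have unbounded eigenvalues.

## Appendix A. Theoretical analysis and proofs

We use four published results.

**(F1)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Let $Z$ be a symmetric $p\times p$ matrix whose entries for $i\le j$ are independent, centered and bounded by $h$. Put $v^2=\max_i\sum_j\mathbb EZ_{ij}^2$. Then $\mathbb E\|Z\|_2\le C(v+h\sqrt{\log p})$ for an absolute constant $C$.

**(F2)** (Raskutti et al., 2010, Theorem 1.) If $\max_j\Sigma_{0,jj}\le1$, then with probability at least $1-Ce^{-cn}$, for all $u\in\mathbb R^p$,
$$(u^T\hat S_nu)^{1/2}\ge\tfrac14(u^T\Sigma_0u)^{1/2}-9\sqrt{\log(p)/n}\,\|u\|_1 .$$

**(F3)** (Bollobás, 1988, with Cheeger's inequality.) There is an absolute constant $h_0>0$ such that, for every even $b\ge4$, some cubic graph on $b$ vertices has second smallest Laplacian eigenvalue at least $h_0$.

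**(F4)** (Weil's bound; Lidl and Niederreiter, 1997, Theorem 5.38.) Let $q$ be a power of two and let $\psi:\mathbb F_q\to\{\pm1\}$ be a non-trivial additive character. If $f\in\mathbb F_q[z]$ has odd degree $d$, then $|\sum_z\psi(f(z))|\le(d-1)\sqrt q$.

We also use that, for $W$ and $B$ with spectra in $[1/2,2\kappa]$,
$$\mathrm{KL}(W,B)\asymp\|B-W\|_F^2\asymp\|B^{-1}-W^{-1}\|_F^2 .\tag{4}$$
The first relation is Taylor's formula for $-\log|\cdot|$ along the segment from $W$ to $B$. The second follows from $B^{-1}-W^{-1}=B^{-1}(W-B)W^{-1}$.

## Appendix B. Bounds for nodewise regressions

**Lemma 7.** *Let $\Theta_0\in\mathcal F(s,\kappa)$ and assume (A1). With probability at least $1-3/p$, for all $i$,*
$$\|(\tilde\Theta-\Theta_0)_i\|_2^2\le Cs\lambda^2,\qquad\|\hat A_i\|_0\le Cs,\qquad\|(\tilde\Theta-\hat A)_i\|_2^2\le Cs\lambda^2 .$$

*Proof.* Fix $i$. Let $\theta=\Theta_0e_i$, $T=\{i\}\cup\{j:|\theta_j|>\lambda\}$, and let $\theta^*$ be the restriction of $\theta$ to $T$. Then $|T|\le2s$, $\|\theta^*\|_2\le\kappa$ and $\|\theta-\theta^*\|_2\le\sqrt s\lambda$. Write
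$$\hat S_n\theta^*-e_i=\xi+\zeta,\qquad\xi=(\hat S_n-\Sigma_0)\theta^*,\qquad\zeta=\Sigma_0(\theta^*-\theta).$$
Since $\Sigma_0\preceq I$, we have $\|\zeta\|_2\le\sqrt s\lambda$.

Each coordinate of $\xi$ is an average of centered products of two Gaussian variables, with standard deviations at most $1$ and $\kappa$. By Bernstein's inequality there is an absolute constant $C_2\ge1$ such that $\mathbb P(|\xi_j|>C_2\kappa\lambda)\le2p^{-3}$. So with probability at least $1-2/p$, we have $\|\xi\|_\infty\le\lambda_n/2$ in all $p$ regressions. By (A1), the event in (F2) fails with probability at most $1/p$. We work on both events.

Put $u=\hat w^i-\theta^*$. Optimality of $\hat w^i$ gives
$$\tfrac12u^T\hat S_nu+u^T(\xi+\zeta)+\lambda_n(\|u\|_1-2\|u_T\|_1)\le0,$$
and hence
$$\tfrac12u^T\hat S_nu+\tfrac12\lambda_n\|u\|_1\le(2\sqrt2\lambda_n+\lambda)\sqrt s\|u\|_2\le4\lambda_n\sqrt s\|u\|_2 .$$
Thus $\|u\|_1\le8\sqrt s\|u\|_2$. By (F2) and (A1), $u^T\hat S_nu\ge\|u\|_2^2/(64\kappa)$. Therefore $\|u\|_2\le512\kappa\lambda_n\sqrt s$, and $\|\hat w^i-\theta\|_2\le C\sqrt s\lambda$.

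The matrix $\Theta_0$ is feasible in the program defining $\tilde\Theta$, so the first claim follows from the triangle inequality. Since $x\mapsto\min(|x|,\lambda)$ is 1-Lipschitz, we also obtain $\sum_j\min(\tilde\theta_{ij}^2,\lambda^2)\le Cs\lambda^2$. The left side equals $\lambda^2\|\hat A_i\|_0+\|(\tilde\Theta-\hat A)_i\|_2^2$, which gives the other two claims. ∎

## Appendix C. Bounds on randomized thresholding

*Proof of Theorem 2(a).* If $t=0$, the output is $W$. If $C_1t/\sqrt k>1/2$, the output is $I$, and the claim follows from $\|I-W\|_2\le\kappa$.

In the remaining case,
$$\mathbb E\|\Delta^*\|_0\le\sum_{i,j}|\Delta_{ij}|/h\le kp/8 .$$
The entries of $\Delta^*-\Delta$ are centered, bounded by $h$, and have variances at most $h|\Delta_{ij}|$. So (F1) applies with $v^2\le ht=8t^2/k$. Since $k\ge\log p$, also $h\sqrt{\log p}\le8t/\sqrt k$. We can therefore choose the absolute constant $C_1$ so that
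$$\mathbb E\|\Delta^*-\Delta\|_2\le C_1t/(4\sqrt k).$$

By Markov's inequality, a draw satisfies (1) with probability at least $1/2$. The output $B=A+\Delta^*$ then has at most $kp$ non-zero entries, and $\|B-W\|_2\le C_1t/\sqrt k\le1/2$. In particular its spectrum lies in $[1/2,2\kappa]$. ∎

## Appendix D. Proof of Theorem 2(b)

### D.1 The construction

Define
$$\nu=\lceil2/\sigma\rceil,\qquad g=\lceil2\nu/\sigma\rceil,\qquad\mu=(2g)^\nu,$$
$$\gamma=\frac1{(6/h_0+2)\nu^2},\qquad\kappa_0=\frac{12}\gamma,\qquad c_1=\min\Big\{\frac1{12\nu},\frac1{32\mu^2}\Big\}.$$

**Sizes.** Let $q$ be the largest power of two with $q^\nu\le\varepsilon p/8$, and put $N=q^\nu$. Since $p^\sigma\le\varepsilon p\le p$ and $p$ is large,
$$2^{-\nu-3}\varepsilon p\le N\le\varepsilon p/8,\qquad p^{\sigma/(2\nu)}\le q\le p^{\sigma/2}.\tag{5}$$
In particular $q^g\ge p$.

Let $b$ be the largest even integer for which $M=b(3\nu-1)/2$ satisfies $MN\le p$. Since $p/N\ge8/\varepsilon\ge96\nu$, we have $b\ge4$ and
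$$p':=MN\ge p/2,\qquad M\ge4/\varepsilon.\tag{6}$$

**The graph.** Take a cubic graph $H$ on $b$ vertices from (F3) and orient its edges arbitrarily. Replace each edge by a path with $\nu$ edges. The resulting graph $K$ has $M$ vertices, and its Laplacian $L$ satisfies $\|L\|_2\le6$.

We claim that the second smallest eigenvalue of $L$ is at least $\gamma$. Let $f$ be a function on $K$ and let $\bar f$ be its mean over the vertices of $H$. Let $\mathcal E_e$ be the sum of its squared increments along the path replacing $e$, so that $f^TLf=\sum_e\mathcal E_e$. By (F3) and the Cauchy–Schwarz inequality,
$$\sum_{u\in H}(f_u-\bar f)^2\le(\nu/h_0)\,f^TLf .$$
An interior vertex $x$ of the path replacing $e=(u,v)$ satisfies $(f_x-\bar f)^2\le2(f_u-\bar f)^2+2\nu\mathcal E_e$. Summing gives
$$\sum_{x\in K}(f_x-\bar f)^2\le6\nu\sum_{u\in H}(f_u-\bar f)^2+2\nu^2f^TLf\le\gamma^{-1}f^TLf,$$
which proves the claim.

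**The bases.** Since $b\le q^g$, we can assign to the vertices $u$ of $H$ distinct polynomials of the form
$$P_u(z)=\sum_{j=1}^ga_{u,j}z^{2j+1}\in\mathbb F_q[z].$$
Define $q\times q$ matrices by
$$U_u(z,\xi)=q^{-1/2}\psi\big(P_u(z)+\xi z\big),\qquad z,\xi\in\mathbb F_q .$$
They are orthogonal, by orthogonality of characters. For $u\ne v$, the polynomial $P_u(z)+P_v(z)+(\xi+\xi')z$ has odd degree at most $2g+1$. By (F4), all entries of $U_u^TU_v$ are at most $2g/\sqrt q$ in absolute value.

Give each vertex $x$ of $K$ a word $(x_1,\dots,x_\nu)$ whose letters are vertices of $H$. On the path from $u$ to $v$, the vertex at distance $j$ from $u$ receives $j$ letters $v$ followed by $\nu-j$ letters $u$. This is consistent, since $u$ receives $(u,\dots,u)$ on each of its three paths. Put
$$O_x=U_{x_1}\otimes\cdots\otimes U_{x_\nu},$$
an orthogonal $N\times N$ matrix. Call $x$ and $y$ *near* if their words agree in some position, and *far* otherwise.

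**Lemma 8.**
1. *If $x$ and $y$ are adjacent in $K$, they are near, and $O_x^TO_y$ has at most $q$ non-zero entries per row.*
2. *Each vertex is near at most $6\nu$ vertices, including itself.*
3. *If $x$ and $y$ are far, all entries of $O_x^TO_y$ are at most $\mu/\sqrt N$ in absolute value.*

*Proof.* We have $O_x^TO_y=\bigotimes_jU_{x_j}^TU_{y_j}$. For adjacent vertices, all factors but one are the identity. For far vertices, every factor has entries bounded by $2g/\sqrt q$. Finally, each word contains at most two distinct letters, and each letter occurs in the words of $1+3(\nu-1)$ vertices. ∎

**The matrices.** Let $O$ be block diagonal with blocks $O_x$, and let $J$ be the $M\times M$ matrix of ones. Define
$$A=O^T\Big[\Big(\frac2\gamma L-I_M\Big)\otimes I_N\Big]O,\qquad Y=O^T(J\otimes I_N)O,\qquad\Delta=\frac2MY .$$
Extend them to dimension $p$ by padding $A$ with an identity block and $Y,\Delta$ with zeros. Put $W=A+\Delta$.

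The matrix $(2/\gamma)L-I_M$ has eigenvalue $-1$ on the constant vectors, and its other eigenvalues lie in $[1,\kappa_0]$. Adding $2J/M$ changes the eigenvalue $-1$ to $1$. Hence $\|A\|_2\le\kappa_0$ and $I\preceq W\preceq\kappa_0I$.

By Lemma 8 and (5), $\|A_i\|_0\le1+3q\le p^\sigma/2$. The $(x,y)$ block of $Y$ is the orthogonal matrix $O_x^TO_y$, so $\|\Delta_i\|_2^2\le4/M\le\varepsilon$. Thus $W$ has the stated form. Since $LJ=0$, we also have
$$Y\succeq0,\qquad\langle A,Y\rangle=-p'.\tag{7}$$

### D.2 The lower bound in Frobenius norm

Let $B\in\mathcal P_k$ with $k\le c_1p$. Let $T$ be the set of rows of $B$ with more than $32\kappa_0k$ non-zero entries. Then $|T|\le p/(32\kappa_0)$. Obtain $Y'\succeq0$ from $Y$ by setting the rows and columns in $T$ to zero.

A row of $A$ meets at most four blocks, and a row of $Y$ has length at most one within each block. Hence $\sum_j|A_{ij}Y_{ij}|\le2\kappa_0$ for every $i$. By (6) and (7),
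$$\langle A,Y'\rangle\le-p'+4\kappa_0|T|\le-3p'/4 .$$

Let $F$ be the union of the support of $B$ and all near blocks, and put $Z=Y'_F$. Separating the near and far blocks, Lemma 8 gives
$$\|Z\|_F^2\le6\nu p'+\frac{\mu^2kp}N,\qquad\|Z\|_2\le6\nu+\frac{32\kappa_0\mu k}{\sqrt N}.\tag{8}$$
For the second bound, the near part has at most $6\nu$ blocks of norm at most one in each block row. The far part has at most $32\kappa_0k$ non-zero entries in each row.

The matrix $Z$ agrees with $Y'$ on the supports of both $A$ and $B$. Since $B$ and $Y'$ are positive semidefinite,
$$\langle B-A,Z\rangle=\langle B,Y'\rangle-\langle A,Y'\rangle\ge3p'/4 .$$
On the other hand, (6), (8) and the choice of $c_1$ give
$$\langle\Delta,Z\rangle=\frac2M\|Z\|_F^2\le3\nu\varepsilon p'+4\mu^2k\le p'/2 .$$
Subtracting, we obtain
$$\langle B-W,Z\rangle\ge p'/4\ge p/8.\tag{9}$$
By the Cauchy–Schwarz inequality,
$$\|B-W\|_F^2\ge\frac{p}{64\,(6\nu+\mu^2k/N)} .$$
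Since $N\asymp\varepsilon p$, this is the first bound in (3).

### D.3 The lower bound in Kullback Leibler divergence

We may assume $B\succ0$. Put $\tau=c'/(1+k/\sqrt N)$. By (8), for a small enough constant $c'$,
$$\tau\kappa_0\|Z\|_2\le1/2,\qquad\tau\kappa_0^2\|Z\|_F^2\le p/16 .$$
In particular $\Gamma=W^{-1}-\tau Z$ is positive definite, and so $\mathrm{tr}(B\Gamma)-\log|B|\ge p+\log|\Gamma|$. Using $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we get
$$\begin{aligned}2\,\mathrm{KL}(W,B)&=\mathrm{tr}(BW^{-1})-\log|B|-p+\log|W|\\&\ge\tau\langle B,Z\rangle+\log|I-\tau W^{1/2}ZW^{1/2}|\\&\ge\tau\langle B-W,Z\rangle-\tau^2\kappa_0^2\|Z\|_F^2 .\end{aligned}$$
By (9), this is at least $\tau p/16$, which proves the second bound in (3). ∎

## Appendix E. Proofs of Theorem 1 and its corollaries

### E.1 The unconstrained lower bound

We first show that, under (A0)–(A2), every estimator has maximal risk at least $cps\lambda^2$.

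Let $\xi$ be a symmetric matrix with zero diagonal. Its entries above the diagonal are independent, equal to $1$ or $-1$ with probability $s/(4p)$ each, and zero otherwise. Let $\mathcal G$ be the set of outcomes with $s/4\le\|\xi_i\|_0\le s$ for all $i$ and $\|\xi\|_2\le C\sqrt s$. By Chernoff's bound and (F1), $\mathbb P(\mathcal G)\ge1/2$.

A fixed $\xi'\in\mathcal G$ has $m\ge ps/8$ non-zero entries above the diagonal. If $\|\xi-\xi'\|_F^2\le ps/8$, then $\xi$ is non-zero in at least half of these positions. This has probability at most
$$2^m\big(s/(2p)\big)^{m/2}\le(2p^{-\sigma})^{ps/16}.$$
Hence a maximal subset of $\mathcal G$ with squared distances exceeding $ps/8$ has at least $\exp(cps\log p)$ elements.

For a small constant $\eta$, the corresponding matrices $2I+\eta\lambda\xi$ lie in $\mathcal F(s,\kappa)$. By (4), the divergence between any two of the resulting laws of the sample is at most $C\eta^2ps\log p$. This holds whether the matrices are used as precision or as covariance matrices. For small enough $\eta$, Fano's inequality gives the claim.

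### E.2 Proof of Theorem 1

*Upper bounds.* Choose $C_0$ so that $\|\hat A\|_0\le kp/2$ on the event of Lemma 7. On that event, the rounding step has $t^2\le Cps\lambda^2$. Theorem 2(a) gives
$$\|\hat\Theta_k-\Theta_0\|_F^2\le Cps\lambda^2+Cp\min\{1,ps\lambda^2/k\}\le C'p\min\{1,ps\lambda^2/k\}.$$
The loss is always at most $4\kappa^2p$. The complementary event has probability at most $3/p\le3s\lambda^2$, because $p\ge n$. This proves the upper bound in (a).

For (b), use $\hat A$, replaced by $I$ if it has more than $kp$ non-zero entries. By Lemma 7, the same argument bounds its risk by $Cps\lambda^2$.

*Lower bounds.* Appendix E.1 proves the lower bound in (b), and in (a) when $k>c_1p$. For $k\le c_1p$, apply Theorem 2(b) with $\varepsilon=s\lambda^2/2$. This is allowed, since $\varepsilon p\ge s\ge p^\sigma$ by (A0), and $\varepsilon\le c_1$ by (A1). The resulting matrix satisfies
$$\sum_{j\ne i}\min(w_{ij}^2,\lambda^2)\le\lambda^2\|A_i\|_0+\|\Delta_i\|_2^2\le s\lambda^2 .$$
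So $W\in\mathcal F(s,\kappa)$, and (3) applies to every value of the estimator.

*Covariance matrices.* The lower bounds are unchanged. For the upper bounds, let $\hat w^i$ be the $i$th row of $\hat S_n$, hard thresholded at $\lambda_n$. By Bernstein's inequality, with probability at least $1-2/p$ all entries of $\hat S_n-\Sigma_0$ are at most $\lambda_n/2$ in absolute value. Then
$$|\hat w^i_j-\Sigma_{0,ij}|\le3\min(|\Sigma_{0,ij}|,\lambda_n/2),$$
so every row has squared error at most $Cs\lambda^2$. The rest of the procedure and its analysis are unchanged. ∎

### E.3 Proofs of the corollaries

The spectrum of $\hat\Theta_k$ lies in $[1/2,2\kappa]$. The first part of Corollary 3 therefore follows from Theorem 1 and (4). The second part is (3) with $\varepsilon=s\lambda^2/2$ when $k\le c_1p$. For $k>c_1p$ the asserted bound is $O(\sqrt{ps}\,\lambda)$, and it suffices to prove a lower bound of that order for all estimators.

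To do so, note that $x-1-\log x\ge c\min\{(x-1)^2,|x-1|\}$ for $x>0$. Applying this to the eigenvalues of $\Theta_0^{-1}\hat\Theta$ gives
$$\mathrm{KL}(\Theta_0,\hat\Theta)\ge c\min\big\{\|\hat\Theta-\Theta_0\|_F^2,\ \|\hat\Theta-\Theta_0\|_F\big\}.$$
Fano's inequality in Appendix E.1 shows that, for some $\Theta_0$, we have $\|\hat\Theta-\Theta_0\|_F\ge c\sqrt{ps}\,\lambda$ with probability at least $1/2$. Since $ps\lambda^2\ge1$, the bound follows.

For Corollary 5 with $r\le1$, let $A$ retain the entries of $W$ that exceed $\rho(k/2)^{-1/r}$ in absolute value. Then $\|A_i\|_0\le k/2$ and $t\le\rho(k/2)^{1-1/r}$, so Theorem 2(a) gives the claim.

For $r\ge1$, the upper bound is Theorem 2(a) with $A=0$ and $t\le\rho p^{1-1/r}$. For the lower bound, use Theorem 2(b) with $\varepsilon=\rho^2p^{1-2/r}/4$, which lies in $[p^{\sigma-1},c_1]$. The resulting matrix belongs to $\mathcal L_r(\rho)$, because
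$$\|A_i\|_r\le\|A_i\|_1\le\kappa_0p^{\sigma/2}\le\rho/2,\qquad\|\Delta_i\|_r\le p^{1/r-1/2}\sqrt\varepsilon=\rho/2 .\qquad∎$$

## Appendix F. Proof of Theorem 6

Here the matrix lives on a random Cayley graph, and the certificate is a Riesz product. Put
$$d=\lceil\log^2p\rceil,\qquad\vartheta=\frac{\kappa-1}{\kappa+1},\qquad\delta^2=\frac{16\log n}{\vartheta^2d},\qquad Q=e^{d\delta^2}=n^{a/5}.$$
Then $\delta\to0$, $\delta^{-2}\le d$, $d\delta^4=O(1)$, $n^2\le p$ and $kQ^5\le p$.

Index the variables by $V=\mathbb F_2^{\log_2p}$, and draw $g_1,\dots,g_d$ independently and uniformly from $V$. For $\omega\in V$, let
$$x(\omega)=\big((-1)^{g_i\cdot\omega}\big)_{i\le d}\in\{\pm1\}^d .$$
Linearly independent vectors $\omega$ give independent uniform points $x(\omega)$. For a function $\phi$ on $\{\pm1\}^d$, define
$$\mathcal T[\phi]_{uv}=p^{-1}\sum_{\omega\in V}\phi(x(\omega))(-1)^{\omega\cdot(u+v)}.$$
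This matrix has eigenvalues $\phi(x(\omega))$, and all its rows have the same length. Let $\mathcal T^*[\phi]$ be the same sum without the term $\omega=0$.

**The model.** Let
$$\alpha(x)=\frac{\kappa+1}2\Big(1-\frac2{d\delta}\sum_ix_i\Big),$$
and let $\bar\alpha$ be $\alpha$ clipped to $[1,\kappa]$. Put $A=\mathcal T[\alpha]$, $W=\mathcal T[\bar\alpha]$ and $\Delta=W-A$. The entry $A_{uv}$ vanishes unless $u+v\in\{0,g_1,\dots,g_d\}$.

For uniform $x$, Hoeffding's inequality gives $\mathbb P(\alpha\ne\bar\alpha)\le2e^{-d\delta^2\vartheta^2/8}=2n^{-2}$. Also $|\alpha-\bar\alpha|\le2\kappa\sqrt d$. Hence
$$\mathbb E\|\Delta_u\|_2^2\le4\kappa^2d\,(2n^{-2}+p^{-1})=o(d\lambda^2).$$
With probability $1-o(1)$, all rows satisfy $\|\Delta_u\|_2^2\le d\lambda^2$, and then $W\in\mathcal F(s,\kappa)$.

**The certificate.** Let
$$y(x)=\prod_i(1+\delta x_i)=\sum_{S\subseteq\{1,\dots,d\}}\delta^{|S|}\prod_{i\in S}x_i,\qquad Y=\mathcal T^*[y]\succeq0 .$$
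For uniform $x$ we have $\mathbb E\,\alpha y=-(\kappa+1)/2$, $\mathbb Ey^2\le Q$ and $\mathbb Ey^4\le Q^7$. The terms of
$$\langle A,Y\rangle=\sum_{\omega\ne0}(\alpha y)(x(\omega))$$
are pairwise independent, so the variance of this sum is at most $9\kappa^2dQp=o(p^2)$. Thus $\langle A,Y\rangle\le-p/2$ with probability $1-o(1)$.

**Its mass on sparse sets.** Let $m=\lceil2\log p/\log\log p\rceil$. Write $y=y_1+y_2$, where $y_1$ collects the terms with $|S|\le m$. Put $Y_1=\mathcal T^*[y_1]$ and $Y_2=\mathcal T^*[y_2]$. Since $d\delta^2\le C\log p$,
$$\mathbb E\|Y_1\|_F^2\le p\sum_{j\le m}\frac{(C\log p)^j}{j!}\le p\Big(\frac{eC\log p}m\Big)^m=p^{1+o(1)}.\tag{10}$$

For $Y_2$ we use fourth moments:
$$\sum_{u,v}(Y_2)_{uv}^4=p^{-2}\sum\ \prod_{l=1}^4y_2(x(\omega_l)),$$
where the sum on the right is over non-zero $\omega_1,\dots,\omega_4$ that add to zero. There are two kinds of terms.

- If $\omega_1,\omega_2,\omega_3$ are linearly independent, then $x(\omega_4)$ is the coordinatewise product of three independent uniform points. The expected term is
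$$\sum_{|S|>m}\delta^{4|S|}\le\sum_{j>m}\frac{(d\delta^4)^j}{j!}\le\frac1p,$$
because $m!=p^{2-o(1)}$. There are at most $p^3$ such terms.
- Otherwise the four vectors form two equal pairs. At most $3p^2$ terms have two distinct values, and each has expectation at most $Q^2$. At most $p$ terms have a single value. Each has expectation $\mathbb Ey_2^4\le\mathbb Ey^4\le Q^7$, since all coefficients of $y$ are non-negative.

Using $Q^5\le p$, we conclude that
$$\mathbb E\sum_{u,v}(Y_2)_{uv}^4\le5Q^2.\tag{11}$$

**Conclusion.** By Markov's inequality we can fix $g_1,\dots,g_d$ so that both events of probability $1-o(1)$ hold, and the quantities in (10) and (11) are at most four times their bounds.

Let $B\in\mathcal P_k$, and let $F$ be the union of the supports of $A$ and $B$. Then $F$ has at most $3dkp$ positions, so
$$\|(Y_2)_F\|_F^2\le(3dkp\cdot20Q^2)^{1/2}\le8p\sqrt d .$$
Hence $\|Y_F\|_F^2\le p^{1+o(1)}$. Since $\langle B-A,Y_F\rangle=\langle B,Y\rangle-\langle A,Y\rangle\ge p/2$, we get $\|B-A\|_F^2\ge p^{1-o(1)}$. Finally, $\|\Delta\|_F^2\le pd\lambda^2\le p^{1-\sigma+o(1)}$. Therefore $\|B-W\|_F^2\ge p^{1-o(1)}$ for every $B\in\mathcal P_k$. ∎

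**Remark 9.** For subpolynomial $s$, a sparse positive definite estimator can be consistent, although slowly. For an integer $j\ge\kappa/2$, let $\phi(x)=x+(1-x/\kappa)^{2j}$. This polynomial is positive on $\mathbb R$, and $|\phi(x)-x|\le e^{-2j/\kappa}$ on $[1,\kappa]$.

On the event of Lemma 7, $\phi(\hat A)$ is positive definite with at most $(Cs)^{2j}$ non-zero entries per row, and $\|\hat A\|_2\le C\sqrt s$. A Lipschitz function of symmetric matrices has the same Lipschitz constant in Frobenius norm. Therefore
$$p^{-1}\|\phi(\hat A)-\Theta_0\|_F^2\le2e^{-4j/\kappa}+(C's)^{2j}\lambda^2 .$$
If $s=n^{o(1)}$ and $p$ is polynomial in $n$, letting $j\to\infty$ slowly gives loss $o_P(p)$ with $k=n^{o(1)}$. So neither the lower bound on $s$ in (A0) nor the $o(1)$ in Theorem 6 can be dropped.

## References

D. Achlioptas and F. McSherry (2007). Fast computation of low-rank matrix approximations. *J. ACM* 54.

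S. Arora, E. Hazan and S. Kale (2006). A fast random sampling algorithm for sparsifying matrices. *APPROX-RANDOM*.

A. Bandeira and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

P. Bickel and E. Levina (2008). Covariance regularization by thresholding. *Ann. Statist.* 36.

B. Bollobás (1988). The isoperimetric number of random regular graphs. *European J. Combin.* 9.

T. Cai, W. Liu and H. Zhou (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* 44.

T. Cai and H. Zhou (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* 40.

A. Cohen, W. Dahmen and R. DeVore (2009). Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.* 22.

S. S. Damase and J. E. Pascoe (2026). On positive definite thresholding of correlation matrices. arXiv:2603.11040.

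D. Donoho and I. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

I. Echave-Sustaeta Rodríguez, A. Abiad and F. Röttger (2026). Learning Gaussian graphical models under total positivity via spectral graph sparsification. arXiv:2605.17154.

J. Friedman, T. Hastie and R. Tibshirani (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* 9.

D. Guillot and B. Rajaratnam (2012). Retaining positive definiteness in thresholded matrices. *Linear Algebra Appl.* 436.

N. Higson, V. Lafforgue and G. Skandalis (2002). Counterexamples to the Baum–Connes conjecture. *Geom. Funct. Anal.* 12.

A. Kitaev, A. Shen and M. Vyalyi (2002). *Classical and Quantum Computation.* American Mathematical Society.

A. Klappenecker, M. Rötteler, I. Shparlinski and A. Winterhof (2005). On approximately symmetric informationally complete positive operator-valued measures and related systems of quantum states. *J. Math. Phys.* 46.

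S. Kumar, P. Sarkar, K. Tian and P. Zhang (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.

C. Lam and J. Fan (2009). Sparsistency and rates of convergence in large covariance matrix estimation. *Ann. Statist.* 37.

R. Lidl and H. Niederreiter (1997). *Finite Fields*, 2nd edition. Cambridge University Press.

W. Liu and X. Luo (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. *J. Multivariate Anal.* 135.

N. Meinshausen and P. Bühlmann (2006). High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34.

G. Raskutti, M. Wainwright and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.

A. Rothman (2012). Positive definite estimators of large covariance matrices. *Biometrika* 99.

A. Rothman, P. Bickel, E. Levina and J. Zhu (2008). Sparse permutation invariant covariance estimation. *Electron. J. Stat.* 2.

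P. Rütimann and P. Bühlmann (2009). High dimensional sparse covariance estimation via directed acyclic graphs. *Electron. J. Stat.* 3.

L. Xue, S. Ma and H. Zou (2012). Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *J. Amer. Statist. Assoc.* 107.

S. Zhou, P. Rütimann, M. Xu and P. Bühlmann (2011). High-dimensional covariance estimation based on Gaussian graphical models. *J. Mach. Learn. Res.* 12. arXiv:1009.0530.
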